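\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\Phib}{\mathbf{\Phi}}
\newcommand{\Psib}{\mathbf{\Psi}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ncb}{\bar{\mathcal{N}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gmin}{g_{\min}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

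\begin{document}

\title{Restricted isometry of randomized local aggregations via unbiased sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse signal on a graph can be acquired through random linear combinations of its values on a few neighborhoods. Valsesia, Fracastoro and Magli showed that the resulting matrix has the restricted isometry property. Their proof relies on a generic chaining theorem for chaos processes and on an entropy estimate developed for block diagonal matrices. This paper gives an elementary proof of about one page. We group the measurements according to their variance and, in each group, write the distortion of the signal exactly as an average over pairs of vectors from a small finite set. One union bound then suffices. No telescoping sum, decoupling or symmetrization is needed, and the only result quoted is the bounded differences inequality. The argument recovers the theorem in full, including its failure probability. It also saves a logarithmic factor in the sampling condition and covers approximately sparse signals.
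\end{abstract}

\section{Introduction}
\label{sec:intro}

Compressed sensing (CS) recovers a sparse signal from few random projections. When the signal lives on a network, dense projections are costly, since each of them involves every node. Valsesia et al.\ \cite{vfm} therefore confine each projection to the neighborhood of one node. Their main theorem states that this scheme has the restricted isometry property (RIP), on any graph and in any orthonormal basis, once every node takes part in enough projections. For dense Gaussian matrices the RIP follows from a concentration inequality and a union bound \cite{baraniuk}. For local projections the concentration depends on how the signal is spread over the graph, and the available proof goes through the much heavier theory of suprema of chaos processes \cite{kmr,eftekhari}. This paper shows that concentration and a union bound are enough in the local case too. The key is that, if $Q$ is a bilinear form and $Z,Z'$ are independent random vectors with mean $\zb$, then
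\begin{equation}
\label{eq:idea}
Q(\zb,\zb)=\EE\,Q(Z,Z').
\end{equation}
Bounds on the finitely many values of $Q(Z,Z')$ thus pass to $Q(\zb,\zb)$ with no approximation error, even when $Z$ is a coarse approximation of $\zb$.

Section \ref{sec:bkg} recalls the tools and reviews earlier proofs. Section \ref{sec:model} describes the sampling scheme. Section \ref{sec:theory} states and proves the results, and Section \ref{sec:conclusions} closes the paper.

\subsection*{Notation}

Vectors and matrices are set in bold, except for the auxiliary random vectors $X_j$ and $Z$. We write $\EE_Z$ for an expectation over these auxiliary vectors alone. Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $\eb_1,\dots,\eb_n$ is the canonical basis. A maximum over the empty set is $0$.

\section{Background}
\label{sec:bkg}

\subsection{Compressed sensing}

Let $\Ub\in\CC^{n\times n}$ be a unitary matrix, for instance a graph Fourier basis. Measuring the signal $\xb=\Ub\zb$ with a matrix $\Phib\in\RR^{m\times n}$ gives $\Psib\zb$, where $\Psib=\Phib\Ub$. Let $\Sigma_k$ be the set of unit vectors of $\CC^n$ with at most $k$ nonzero entries.

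\begin{definition}
The restricted isometry constant of order $k$ of $\Psib$ is
\[
\delta_k=\sup_{\zb\in\Sigma_k}\bigl|\|\Psib\zb\|_2^2-1\bigr|.
\]
\end{definition}

By the Cauchy--Schwarz inequality, $\Sigma_k$ is contained in the set of approximately sparse vectors
\[
\K=\{\zb\in\CC^n:\ \|\zb\|_2=1,\ \|\zb\|_1\le\sqrt k\}.
\]

\subsection{Bounded differences}

We use the following textbook inequality \cite{mcdiarmid}. Let $F$ be a real function of $s$ independent random variables, and suppose that changing any one of them changes $F$ by at most $d$. Then, for $a>0$,
\begin{equation}
\label{eq:mcd}
\PP[F-\EE F\ge a]\le\exp\bigl(-2a^2/(sd^2)\bigr).
\end{equation}

\subsection{Related work}

Valsesia et al.\ \cite{vfm} follow the analysis of block diagonal matrices by Eftekhari et al.\ \cite{eftekhari}. Both works bound a $\gamma_2$-functional through covering numbers and then apply the theorem of Krahmer et al.\ \cite{kmr}. That theorem is proved by decoupling, generic chaining and a comparison of weak and strong moments. We know of no simpler earlier proof of the result of \cite{vfm}.

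More direct arguments exist for a different model, in which rows are drawn at random from a unitary matrix with small entries. Rudelson and Vershynin \cite{rv} combine Dudley's inequality with Maurey's empirical method \cite{pisier}, which approximates a vector by an average of random coordinate vectors. Andersson and Str\"omberg \cite{andersson} make this chaining explicit and treat approximately sparse vectors.

Bourgain \cite{bourgain} and Haviv and Regev \cite{hr} are the closest in method to this paper. They sort the rows by the size of the corresponding measurement and apply a union bound at each scale. Their approximations must become finer as the target distortion $\delta$ decreases. This leads to a factor $\delta^{-6}$ in \cite{bourgain} and $\delta^{-4}$ in \cite[Sec.~3]{hr}. A longer argument with telescoping sums \cite[Sec.~4]{hr}, refined by Brugiapaglia et al.\ \cite{bdjr}, reaches $\delta^{-2}$ up to logarithms of $1/\delta$. Recently, Burstein et al.\ \cite{bik} have used entropic descent to save a logarithm in the number of sampled rows. These works concern bounded rows, whereas the rows in \cite{vfm} are Gaussian and the dependence on $\delta$ to be proved is exactly $\delta^{-2}$.

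Oliveira \cite[Lemma 5.1]{oliveira} averages a quadratic form over one Maurey approximation, in order to extend a lower bound from sparse vectors to all vectors. This is a precursor of our use of \eqref{eq:idea}, although there the bound on sparse vectors is a hypothesis.

The random vectors used below are Maurey's, and the rule for sorting the rows is that of Haviv and Regev, applied to standard deviations. Both of our lemmas are standard. The step that we believe to be new is the use of \eqref{eq:idea} inside each class of rows. It makes the approximations independent of $\delta$ and leaves no error terms to be chained.

\section{Randomized local aggregations}
\label{sec:model}

\subsection{Measurements}

We recall the scheme of \cite{vfm}. Take a directed graph on the node set $[n]$, and let $\Ncb_\nu$ consist of the node $\nu$ and its in-neighbors. Fix sampling nodes $\nu_1,\dots,\nu_m$, with repetitions allowed, whose neighborhoods cover $[n]$. The multiplicity of node $j$ is
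\[
g_j=|\{i\in[m]: j\in\Ncb_{\nu_i}\}|\ge1 .
\]
Let $\Db_i$ be the diagonal matrix whose $j$-th diagonal entry is $g_j^{-1/2}$ if $j\in\Ncb_{\nu_i}$ and $0$ otherwise. The $i$-th row of $\Phib$ is $\xib_i^T\Db_i$, where $\xib_1,\dots,\xib_m$ are independent standard Gaussian vectors in $\RR^n$. Hence
\begin{equation}
\label{eq:model}
(\Psib\zb)_i=\xib_i^T\Bb_i\zb,\qquad \Bb_i=\Db_i\Ub .
\end{equation}
The multi-hop variant in \cite{vfm} is the same construction on a graph with more edges.

\begin{definition}
The minimum multiplicity is $\gmin=\min_jg_j$, and the graph-basis coherence is
\[
\mu=\min\Bigl(\max_{i}|\Ncb_{\nu_i}|^{1/2}\cdot\max_{j,q}|\Ub_{jq}|,\ 1\Bigr).
\]
\end{definition}

\subsection{Variance of the measurements}

The standard deviation of the $i$-th measurement is the seminorm $\sigma_i(\zb)=\|\Bb_i\zb\|_2$. It depends on $i$ only through $\nu_i$, so at most $n$ of these seminorms are distinct, however large $m$ is. Since $\sum_i\Db_i^2=\Ib$, we have
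\begin{equation}
\label{eq:energy}
\sum_{i=1}^m\sigma_i(\zb)^2=\|\zb\|_2^2\qquad(\zb\in\CC^n).
\end{equation}
Since the columns of $\Ub$ have unit norm, we also have
\begin{equation}
\label{eq:coh}
\sigma_i(\eb_q)^2=\sum_{j\in\Ncb_{\nu_i}}\frac{|\Ub_{jq}|^2}{g_j}\le\frac{\mu^2}{\gmin}.
\end{equation}
The graph plays no further role.

\section{Theoretical analysis}
\label{sec:theory}

This section proves the RIP and then comments on the argument and its scope.

\subsection{Restricted Isometry Property}

Our goal is the main theorem of \cite{vfm}.

\begin{theorem}[Theorem 1 in \cite{vfm}]
\label{thm:vfm}
There is an absolute constant $c$ with the following property. Let $\Psib$ be given by \eqref{eq:model}, let $k\ge1$ and $0<\delta<1$, and assume that
\[
\gmin\ge c\,\delta^{-2}\mu^2k\log^2k\log^2n .
\]
Then $\PP[\delta_k>\delta]\le n^{-\log n\log^2k}$.
\end{theorem}

We obtain it from a stronger statement.

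\begin{theorem}
\label{thm:main}
Let $\Psib$ be given by \eqref{eq:model}, and let $n\ge2$, $k\ge1$, $0<\delta<1$ and $t\ge0$. Set $\ell=\lceil\log(4n)\rceil$ and $h=\lceil\log_4(2k)\rceil$. If
\begin{equation}
\label{eq:cond}
\gmin\ge10^5\,\delta^{-2}\mu^2k\,(h\ell^2+t),
\end{equation}
then, with probability at least $1-e^{-t}$,
\[
\bigl|\|\Psib\zb\|_2^2-1\bigr|\le\delta\quad\text{for all }\zb\in\K .
\]
\end{theorem}

Two lemmas precede the proof. The first is Maurey's construction. Consider the $4n$ atoms
\[
\A=\{\sqrt{2k}\,\omega\eb_q:\ q\in[n],\ \omega\in\CC,\ \omega^4=1\},
\]
and let $\A_s$ be the set of averages of $s$ atoms, not necessarily distinct. Then $|\A_s|\le(4n)^s\le e^{\ell s}$. Every $\zb\in\K$ satisfies $\|\re\zb\|_1+\|\im\zb\|_1\le\sqrt{2k}$, so $\K$ lies in the convex hull of $\A$. On this hull, by \eqref{eq:coh}, every $\sigma_i$ is at most
\[
\rho=\mu\sqrt{2k/\gmin}.
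\]

\begin{lemma}
\label{lem:maurey}
For every $\zb\in\K$ and every integer $s\ge1$ there is a random vector $Z\in\A_s$ such that $\EE_ZZ=\zb$,
\[
\EE_Z\|Z\|_2^2\le1+\frac{2k}{s},\qquad
\EE_Z\max_{i\in[m]}\sigma_i(Z-\zb)\le2\rho\sqrt{\frac{\ell}{s}} .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the average of i.i.d.\ random atoms $X_1,\dots,X_s$ with mean $\zb$. By independence, for any matrix $\Bb$,
\[
\EE_Z\|\Bb(Z-\zb)\|_2^2\le s^{-1}\EE_Z\|\Bb X_1\|_2^2 .
\]
Taking $\Bb=\Ib$ gives the first bound. Taking $\Bb=\Bb_i$ shows that $F_i=\sigma_i(Z-\zb)$ has mean at most $\rho/\sqrt s$.

Changing one atom changes $F_i$ by at most $2\rho/s$, and at most $n$ of the $F_i$ are distinct. By \eqref{eq:mcd}, the variable $Y=\max_i(F_i-\EE_ZF_i)_+$ satisfies
\begin{align*}
\EE_ZY^2&\le\int_0^\infty\min\bigl(1,ne^{-sy/(2\rho^2)}\bigr)\,dy\\
&=\frac{2\rho^2(1+\log n)}{s}\le\frac{2\rho^2\ell}{s}.
\end{align*}
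Thus $\EE_Z\max_iF_i\le(1+\sqrt{2\ell})\rho/\sqrt s$. Finally, $1+\sqrt{2\ell}\le2\sqrt\ell$ because $\ell\ge3$.
\end{proof}

The second lemma is a form of Bernstein's inequality. For $\I\subseteq[m]$ and $\ub,\vb\in\CC^n$, define
\[
Q_\I(\ub,\vb)=\re\sum_{i\in\I}\Bigl(\overline{(\Psib\ub)_i}\,(\Psib\vb)_i-(\Bb_i\ub)^H\Bb_i\vb\Bigr).
\]
This form is bilinear over $\RR$ and additive in $\I$. By \eqref{eq:energy},
\begin{equation}
\label{eq:total}
Q_{[m]}(\zb,\zb)=\|\Psib\zb\|_2^2-\|\zb\|_2^2 .
\end{equation}

\begin{lemma}
\label{lem:bern}
Fix $\I$, $\ub$, $\vb$, $0<\varepsilon\le1/4$ and $\tau\ge0$, and put $w_i=\sigma_i(\ub)\sigma_i(\vb)$. With probability at least $1-2e^{-\tau}$,
\begin{equation}
\label{eq:bern}
|Q_\I(\ub,\vb)|\le2\varepsilon\sum_{i\in\I}w_i+\frac{\tau}{\varepsilon}\max_{i\in\I}w_i .
\end{equation}
\end{lemma}

\begin{proof}
The $i$-th term of $Q=Q_\I(\ub,\vb)$ is $\xib_i^T\Mb_i\xib_i-\operatorname{tr}\Mb_i$, where $\Mb_i$ is the symmetric part of $\re\bigl(\overline{\Bb_i\ub}\,(\Bb_i\vb)^T\bigr)$. The Frobenius norm of $\Mb_i$ is at most $w_i$. Diagonalizing each $\Mb_i$ gives
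\[
Q=\sum_{i\in\I}\sum_{j=1}^n\lambda_{ij}(G_{ij}^2-1),\qquad\sum_{j=1}^n\lambda_{ij}^2\le w_i^2,
\]
with independent standard Gaussian variables $G_{ij}$. For $|a|\le1/4$,
\[
\log\EE\, e^{a(G_{ij}^2-1)}=-a-\tfrac12\log(1-2a)\le\frac{a^2}{1-2|a|}\le2a^2 .
\]
If $\max_{i\in\I}w_i=0$, then $Q=0$. Otherwise, $\theta=\varepsilon/\max_{i\in\I}w_i$ satisfies $|\theta\lambda_{ij}|\le1/4$, and so
\[
\log\EE\, e^{\pm\theta Q}\le2\theta^2\sum_{i\in\I}w_i^2\le2\theta\varepsilon\sum_{i\in\I}w_i .
\]
Markov's inequality, applied for each sign, gives \eqref{eq:bern}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon=\delta/24$ and, for $r\in[h]$,
\[
s_r=4^r\ell,\qquad\rho_r=2^{1-r}\rho,\qquad\tau_r=5\ell s_r+t .
\]

\emph{Step 1: the union bound.}
Any choice of vectors $\ab_r\in\A_{s_r}$, $1\le r<h$, splits $[m]$ into classes $\I_1,\dots,\I_h$ as follows. Row $i$ goes to $\I_r$ for the first $r<h$ such that $\sigma_i(\ab_r)>2\rho_r$, and to $\I_h$ if there is no such $r$.

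The class $\I_r$ depends only on the chosen vectors of index at most $r$. Since $s_1+\dots+s_r\le2s_r$, it has at most $e^{2\ell s_r}$ possible values. Hence there are at most $e^{4\ell s_r}$ triples $(\I_r,\ub,\vb)$ with $\ub,\vb\in\A_{s_r}$. By Lemma \ref{lem:bern}, inequality \eqref{eq:bern} holds with $\tau=\tau_r$ for all these triples and all $r\in[h]$, except with probability at most
\[
\sum_{r\ge1}2e^{-\ell s_r-t}\le e^{-t}.
\]
From now on, fix a matrix $\Psib$ for which all these inequalities hold, and fix $\zb\in\K$.

\emph{Step 2: the classes of $\zb$.}
Let $Z_r$ be given by Lemma \ref{lem:maurey} with $s=s_r$, so that
\begin{equation}
\label{eq:close}
\EE_Z\max_{i\in[m]}\sigma_i(Z_r-\zb)\le\rho_r .
\end{equation}
In particular, there is a deterministic $\ab_r\in\A_{s_r}$ with $\sigma_i(\ab_r-\zb)\le\rho_r$ for all $i$. Let $\I_1,\dots,\I_h$ be the classes defined by these vectors. For $i\in\I_r$ we claim that
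\begin{equation}
\label{eq:level}
\sigma_i(\zb)\le6\rho_r,\qquad\text{and}\qquad\sigma_i(\zb)>\rho_r\ \text{ if }r<h .
\end{equation}
The lower bound follows from $\sigma_i(\ab_r)>2\rho_r$. The upper bound holds for $r=1$ because $\sigma_i(\zb)\le\rho=\rho_1$. For $r>1$ we have $\sigma_i(\ab_{r-1})\le2\rho_{r-1}$, hence $\sigma_i(\zb)\le3\rho_{r-1}=6\rho_r$.

\emph{Step 3: averaging.}
Let $Z_r'$ be an independent copy of $Z_r$. As $\Psib$ and $\I_r$ are fixed, bilinearity gives
\[
Q_{\I_r}(\zb,\zb)=\EE_Z\,Q_{\I_r}(Z_r,Z_r').
\]
Every value of $(\I_r,Z_r,Z_r')$ is one of the triples of Step 1. Moreover, $\EE_Z\max_{i\in\I_r}\sigma_i(Z_r)\le7\rho_r$ by \eqref{eq:close} and \eqref{eq:level}. Averaging \eqref{eq:bern} and using independence, we get
\begin{equation}
\label{eq:class}
|Q_{\I_r}(\zb,\zb)|\le2\varepsilon\sum_{i\in\I_r}\bigl(\EE_Z\sigma_i(Z_r)\bigr)^2+\frac{49}{\varepsilon}\tau_r\rho_r^2 .
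\end{equation}

It remains to add these bounds. For $r<h$ and $i\in\I_r$, \eqref{eq:close} and \eqref{eq:level} give $\EE_Z\sigma_i(Z_r)\le2\sigma_i(\zb)$. By \eqref{eq:energy}, the sums in \eqref{eq:class} with $r<h$ therefore total at most $4$. Again by \eqref{eq:energy}, the sum with $r=h$ is at most $\EE_Z\|Z_h\|_2^2\le1+2k/s_h\le2$. For the remaining terms, \eqref{eq:cond} yields
\begin{align*}
\sum_{r=1}^h\tau_r\rho_r^2&=\rho^2\sum_{r=1}^h(20\ell^2+4^{1-r}t)\\
&\le\frac{40\mu^2k}{\gmin}(h\ell^2+t)\le\frac{\delta^2}{2500}.
\end{align*}
By \eqref{eq:total}, we conclude that
\[
\bigl|\|\Psib\zb\|_2^2-1\bigr|\le12\varepsilon+\frac{49\,\delta^2}{2500\,\varepsilon}
=\frac\delta2+\frac{1176}{2500}\,\delta<\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vfm}]
If $k=1$ or $n=1$, the stated probability bound equals $1$. Otherwise take $t=\log^2k\log^2n$, so that $e^{-t}=n^{-\log n\log^2k}$. Since $h\le3\log k$ and $\ell\le5\log n$, we have $h\ell^2+t\le110\,t$. Thus \eqref{eq:cond} holds when $c=1.1\cdot10^7$, and Theorem \ref{thm:main} applies to $\Sigma_k\subseteq\K$.
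\end{proof}

\subsection{Discussion}

The sample sizes $s_r$ do not depend on $\delta$. On the rows of $\I_r$ with $r<h$, the error of $Z_r$ may be as large as the signal itself. Because $Z_r$ is unbiased, this error only multiplies the right-hand side of \eqref{eq:bern} by a constant. A deterministic approximation of the same quality would leave an error of constant order, and removing such errors is the purpose of chaining. For the same reason the classes can stop at $4^h\ge2k$, where $Z_h$ has bounded mean energy, and no volumetric net is needed for the finer scales.

Theorem \ref{thm:main} improves on Theorem \ref{thm:vfm} in two respects. It covers all of $\K$. Moreover, for $k\ge2$ it gives the RIP as soon as $\gmin$ is of order $\delta^{-2}\mu^2k\log k\log^2n$, with failure probability $n^{-\log n\log k}$. The second factor $\log k$ in Theorem \ref{thm:vfm} is needed here only to reach the smaller failure probability stated there.

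Block diagonal Gaussian matrices are a special case. If the graph consists of $b$ disjoint cliques of equal size, each sampled $m/b$ times, then $\gmin=m/b$ and \eqref{eq:cond} reads
\[
m\ge10^5\,\delta^{-2}\min\Bigl(n\max_{j,q}|\Ub_{jq}|^2,\ b\Bigr)\,k\,(h\ell^2+t).
\]
This gives the Gaussian case of \cite[Theorem 1]{eftekhari}, with the same saving.

The proof uses the independence of the rows. It therefore does not replace the general theorem of \cite{kmr}, which also handles circulant matrices and repeated blocks. We have not optimized the constants, and we do not claim that the remaining logarithms are necessary.

\section{Conclusions}
\label{sec:conclusions}

We proved the RIP for randomized local aggregations from two standard concentration estimates and one union bound. Once the measurements are grouped by variance, the distortion in each group is an exact average over a small finite family, and chaining becomes unnecessary. The resulting guarantee contains that of \cite{vfm}, has explicit constants, and holds under a weaker sampling condition.

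\end{document}
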